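\documentclass[reqno]{amsart}

\usepackage{a4wide, amssymb, mathtools}
\usepackage{amsthm}
\usepackage{thmtools}
\usepackage[colorlinks=true]{hyperref}

\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\renewcommand\thmcontinues[1]{Continued}
\renewcommand\ge{\geqslant}
\renewcommand\le{\leqslant}

\newcommand\R{\mathbb{R}}
\newcommand\Z{\mathbb{Z}}
\newcommand\Mon{\mathbb{Z}_{\ge 0}^r}
\newcommand\D{\mathcal{D}}
\newcommand\PP{\mathcal{P}}
\newcommand\N{\mathcal{N}}
\newcommand\dn{{\downarrow}}

\begin{document}
\title[Saturated Hierarchical Models with Prescribed Terms]{Saturated Hierarchical Models with Prescribed Terms and a Characterisation of the Gr\"obner Basis Approach}
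\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Every design supports a saturated hierarchical polynomial model. The extent to which the terms of such a model can be prescribed in advance is determined. A rule for choosing the model is called nested if additional runs never cause a term to be dropped. For any number of factors, a nested rule can include a given hierarchical model whenever it is identifiable if and only if that model is a corner cut. The only nested rules that follow a fixed ranking of models are the Gr\"obner basis rules. For models in two factors, and for second order models, the corner cut condition is necessary even without nesting. If the number of levels is bounded then many more models can be prescribed, and for two levels these are characterised.
\end{abstract}
\maketitle

\section{Introduction}\label{intro}

An experimenter who fits a polynomial in $r$ factors to a response usually has views, before any data are collected, on the terms that the polynomial should contain. The design limits the choice, since $n$ distinct points can identify at most $n$ terms. It is also customary to require a hierarchical model, in which each term is accompanied by all of its divisors. When experimentation proceeds in stages there is a further natural requirement: extra runs should lead to extra terms, and not to the removal of terms already in use.

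Every design supports at least one hierarchical identifiable saturated (\textit{HIS}) model. Pistone and Wynn~\cite{PW} obtain one from a Gr\"obner basis. Godolphin and Grant~\cite[\S3]{GG} take this existence statement as their main theorem, and argue for it by a construction in which the practitioner considers the monomials of each degree in any order. The statement is correct, but Example~\ref{ex} below shows that the construction can halt before the model is saturated. So some preferences cannot be met, and we ask which can.

Selection rules, which assign a \textit{HIS} model to each design, are introduced in \S\ref{prelim}, and \S\ref{construct} gives a class of orderings for which term by term construction always succeeds. In \S\ref{force} we find sets of points that force certain terms into a model. These lead, in \S\ref{main}, to the main result, Theorem~\ref{thm:main}. It sharpens the existence theorem to a necessary and sufficient condition: a hierarchical model can be included whenever it is identifiable, with no term ever dropped as runs are added, exactly when it is a corner cut. It also shows that a practitioner who ranks models in any fixed way, and never has to drop a term, is using the method of Pistone and Wynn. In \S\ref{single} the requirement on added runs is removed for models in two factors and for second order models. In \S\ref{levels} we show that a bound on the number of levels allows the existence theorem to be extended to many models that the Gr\"obner basis approach cannot guarantee.

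Corner cuts were studied by Onn and Sturmfels~\cite{OS}, who showed that they are the Gr\"obner basis models of generic designs; for their statistical role see~\cite{BMORW}. That they can be prescribed is a direct consequence of the classical algorithm in~\cite{MB}, and our contribution is the converse. Models that arise from no monomial ordering occur in the theory of border bases. Braun and Pokutta~\cite{BP} describe all such models for a given ideal and prove that finding one of maximum weight is NP-hard. An enumeration algorithm for designs is given in~\cite{HKP}, and Kaspar~\cite{Kaspar} gives a user guided algorithm, which may stop without a result. These papers treat one ideal at a time. The closest converse known to us is the theorem of Reeves and Sturmfels~\cite{RS}, that reduction by a finite set of marked polynomials always terminates only if the marking comes from a monomial ordering. Here no reduction process is assumed, and a selection rule may be an arbitrary function of the design. Nesting is the monotonicity property of interpolation spaces considered by de Boor and Ron~\cite{dBR}. The orderings used for bounded numbers of levels come from comparative probability~\cite{KPS, Maclagan, SS, EGS}.

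One small example is followed through the paper.

\section{Designs, Models and Selection Rules}\label{prelim}

A \emph{design} is a finite non-empty set $\D\subset\R^r$. Unlike~\cite{GG}, we allow an indeterminate to be constant on $\D$. For $s\ge2$, the design is \emph{$s$-level} if none of $x_1,\ldots,x_r$ takes more than $s$ values.

The monomial $x^\alpha$ is identified with $\alpha\in\Mon$, and $x_j$ with $e_j$. We write $\alpha\le\beta$ if $x^\alpha$ divides $x^\beta$, and then call $\alpha$ a \emph{constituent} of $\beta$ and $\beta$ a \emph{multiple} of $\alpha$. The set of constituents of $\beta$ is $\dn\beta$, and $\wedge$, $\vee$ denote coordinatewise minimum and maximum. The \emph{vector} of a monomial is its list of values on $\D$.

A \emph{model} is a finite non-empty set $M$ of monomials, and $\langle M\rangle$ is its linear span. It is \emph{hierarchical} if it contains the constituents of its members. The design $\D$ \emph{identifies} $M$ if the vectors of $M$ are linearly independent. A hierarchical model whose vectors form a basis of $\R^{\D}$ is a \textit{HIS} model, or \emph{leaf}, of $\D$.

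Let $B_s=\{0,\ldots,s-1\}^r$. On an $s$-level design, $x_j^s$ is a combination of lower powers of $x_j$. Hence the vector of any monomial is a combination of the vectors of its constituents in $B_s$, and every leaf lies in $B_s$.

\begin{definition}
A \emph{selection rule} $\N$, on all designs in $\R^r$ or on all $s$-level designs, assigns a leaf $\N(\D)$ to each such design. The rule
\begin{enumerate}
\item[(i)] is \emph{nested} if $\D\subseteq\D'$ implies $\N(\D)\subseteq\N(\D')$;
\item[(ii)] \emph{retains} a hierarchical model $M$ if $M\subseteq\N(\D)$ whenever $\D$ identifies $M$;
\item[(iii)] is \emph{ranked} if the hierarchical models of each size can be totally ordered so that $\N(\D)$ is always the first leaf of $\D$.
\end{enumerate}
For rules on $s$-level designs we only consider $M\subseteq B_s$.
\end{definition}

Minimising any fixed cost attached to models, with a fixed method of breaking ties, gives a ranked rule. The maximum weight criterion of~\cite{BP} is an instance.

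\begin{example}[label=ex]
Let $M_1=\{1,x_1,x_2,x_1x_2\}$ and
\[
\D_1=\{(0,0),\,(1,1),\,(2,2),\,(3,3),\,(1,0)\}.
\]
Then $\D_1$ identifies $M_1$, and on $\D_1$ we have $x_1^2=x_1x_2+x_1-x_2$ and $x_2^2=x_1x_2$. Any larger hierarchical model contains $x_1^2$ or $x_2^2$, so no leaf contains $M_1$. In particular the construction of~\cite[\S3]{GG} halts with four terms for five points if $x_1x_2$ is the first quadratic term considered.

Similarly, the six points $\pm(1,0)$, $\pm(0,1)$, $\pm(1,1)$ identify $M_2=\{1,x_1,x_2,x_1^2,x_2^2\}$ and satisfy $x_1x_2=x_1^2+x_2^2-1$ and $x_j^3=x_j$. So no selection rule on all designs retains $M_1$ or $M_2$.
\end{example}

A monomial $c\notin M$ is \emph{blocked by $M$} on a set $V\subseteq\R^r$ if some polynomial in $\langle M\cup\dn c\rangle$, with non-zero coefficient of $x^c$, vanishes on $V$.

\begin{lemma}\label{block}
Let $M$ be a hierarchical model and $\PP$ a design.
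\begin{enumerate}
\item[(i)] Some design $\D\supseteq\PP$ identifies $M$ and has no leaf that contains both $M$ and a monomial blocked by $M$ on $\PP$.
\item[(ii)] If a nested rule $\N$ retains $M$ and is defined at $\PP$, then no member of $\N(\PP)$ is blocked by $M$ on $\PP$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $W$ consist of the members of $\langle M\rangle$ that vanish on $\PP$. Point evaluations span the dual of $W$, so there is a finite set $\mathcal Q$ for which restriction $W\to\R^{\mathcal Q}$ is bijective. Then $\D=\PP\cup\mathcal Q$ identifies $M$. If the polynomial $f$ shows that $c$ is blocked, choose $h\in W$ agreeing with $f$ on $\mathcal Q$. Then $f-h$ is a non-zero member of $\langle M\cup\dn c\rangle$ that vanishes on $\D$, which proves~(i).

If $\PP$ is $s$-level and $M\subseteq B_s$, then $\mathcal Q$ can be chosen within a full $s^r$ factorial containing $\PP$, since that factorial identifies $M$. So in (ii) we may assume that $\N(\D)$ is defined. It contains $M\cup\N(\PP)$, and (ii) follows.
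\end{proof}

A \emph{corner cut} is a model $\{\alpha: w\cdot\alpha<1\}$ with $w\in\R_{>0}^r$. A \emph{monomial ordering} is a total order on $\Mon$ that is invariant under translation and has $0$ as least element. An \emph{initial segment} is a set that contains every predecessor of each of its members.

A \emph{trade of length $k\ge1$} for a family $\mathcal F$ of hierarchical models is an identity
\begin{equation}\label{trade}
m_1+\cdots+m_k=c_1+\cdots+c_k
\end{equation}
in $\Mon$ such that, for each $i$, some member of $\mathcal F$ contains $m_i$ but not $c_i$. The term and the following standard argument are taken from the theory of simple games~\cite{TZ}.

\begin{lemma}\label{lem:trade}
The members of a non-empty family $\mathcal F$ are initial segments of a common monomial ordering if and only if $\mathcal F$ has no trade. A single hierarchical model has no trade if and only if it is a corner cut.
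\end{lemma}

\begin{proof}
A common ordering, or a weight vector $w$, makes the left side of~\eqref{trade} smaller than the right.

Suppose that there is no trade, and let $S$ be the set of all $c-m$ with $m\in M$, $c\notin M$, $M\in\mathcal F$. Then $0$ is not a rational convex combination of members of $S$, and hence not a real one. So some non-zero linear form is non-negative on $S$. Repeat this within the kernel of the form, and so on. Comparing the resulting forms lexicographically gives a translation invariant total order on $\Z^r$ in which $S$ is positive. As $S$ contains large positive multiples of each $e_j$, this gives the required monomial ordering.

For a single model $M$, let $C$ be the finite set of minimal monomials outside $M$. Strict separation gives $w$ with $w\cdot c>w\cdot m$ for all $c\in C$, $m\in M$. Since $0\in M$ and $C$ contains a power of each $x_j$, the vector $w$ is positive, and after rescaling it defines $M$.
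\end{proof}

\section{Construction of Nested Rules}\label{construct}

In this section $B$ is either $\Mon$, used with all designs, or $B_s$, used with $s$-level designs.

\begin{definition}
A total order $\prec$ on $B$ is \emph{admissible} if $0$ is its least element, and $\alpha\prec\beta$ implies $\alpha+e_j\prec\beta+e_j$ whenever these two monomials lie in $B$. We write $\N_\prec(\D)$ for the set of $\beta\in B$ whose vector is not a combination of vectors of earlier members of $B$.
\end{definition}

For $B=\Mon$ the admissible orderings are the monomial orderings. They are well-orders, and $\N_\prec$ is the \emph{Gr\"obner basis rule} of~\cite{PW}; see~\cite{CLO}. The next result is classical in that case~\cite{MB}. For $B_s$ one extra observation is needed.

\begin{proposition}\label{greedy}
If $\prec$ is admissible, then $\N_\prec$ is a nested, ranked selection rule that retains every finite non-empty initial segment of $\prec$.
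\end{proposition}

\begin{proof}
Adding $\alpha$ to $0\prec e_j$, one unit at a time, shows that $\prec$ extends divisibility. The vectors of $\N_\prec(\D)$ form a basis because those of $B$ span $\R^{\D}$.

To prove hierarchy, let $\beta\notin\N_\prec(\D)$ and $\beta+e_j\in B$. On $\D$, the monomial $x_jx^\beta$ is a combination of monomials $x_jx^\alpha$ with $\alpha\prec\beta$. If $\alpha+e_j\in B$, then it precedes $\beta+e_j$. Otherwise $B=B_s$ and $\alpha_j=s-1$, so $x_jx^\alpha$ is a combination of constituents of $\alpha$, and these also precede $\beta+e_j$. Thus $\beta+e_j\notin\N_\prec(\D)$.

A monomial that is independent of its predecessors on $\D$ remains so on any larger design, so the rule is nested. It plainly retains initial segments. Finally, rank $M$ before $M'$ if the least member of their symmetric difference lies in $M$. A leaf ranked before $\N_\prec(\D)$ would contain some $\beta\notin\N_\prec(\D)$ together with all earlier members of $\N_\prec(\D)$, and so would be dependent.
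\end{proof}

If $\prec$ compares total degree first, then $\N_\prec(\D)$ is the output of the construction in~\cite{GG} with the monomials taken in the order $\prec$. That construction is therefore valid for these orderings.

\section{Conditions Forcing Monomials into a Leaf}\label{force}

By a \emph{measure} we mean a finite real linear combination of point evaluations.

\begin{definition}
A measure $\mu\ne0$ is a \emph{witness} for a set $T$ of monomials if $\mu(x^\alpha)=0$ whenever $\alpha$ is a multiple of no member of $T$. A set $V\subseteq\R^r$ \emph{forces} $T$ if it contains the support of a witness for $T$.
\end{definition}

If a design forces $T$, then the non-multiples of $T$ do not span $\R^{\D}$, and conversely. In that case every leaf contains a multiple of a member of $T$, and hence a member of $T$.

A polynomial is \emph{split of degree $g\in\Mon$} if it has the form $G=G_1(x_1)\cdots G_r(x_r)$, where $G_j\neq0$ has degree $g_j$ and $g_j$ distinct real roots.

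\begin{lemma}\label{lift}
Let $\mu$ be a witness for $T$, and let $G$ be split of degree $g$ with no zero on the support of $\mu$. Then the union of this support with $\{G=0\}$ forces $g+T$.
\end{lemma}

\begin{proof}
For a polynomial $f$, let $Q_jf$ be its quotient on division by $G_j$ in the variable $x_j$, and put $Q=Q_1\cdots Q_r$. The remainder in each division interpolates at the roots of $G_j$. So, if $G(y)\ne0$, then $(Qf)(y)$ equals $f(y)/G(y)$ plus a fixed combination of values of $f$ on $\{G=0\}$. Hence $f\mapsto\mu(Qf)$ is a non-zero measure on the stated set. It is a witness for $g+T$ because $Qx^\alpha$ involves only monomials $\beta$ with $g+\beta\le\alpha$.
\end{proof}

For the next two results, fix split polynomials $X$ and $Y$ in disjoint sets of indeterminates, with non-zero degrees $a$ and $b$. For split $G$ of degree $g$, put
\[
V_1(G)=\{G\,(X-Y)=0\},\qquad V_2(G)=\{G\,(X^2-Y^2)=0\}.
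\]

\begin{lemma}\label{count}
The set $V_1(G)$ forces $\{g+2a,\;g+2b\}$. For every $j$, the set $V_2(G)$ forces $\{g+e_j+2a,\;g+e_j+2b\}$.
\end{lemma}

\begin{proof}
Let $I$ and $J$ be the supports of $a$ and $b$. Write $X=\prod_{i\in I}F_i(x_i)$ and $Y=\prod_{i\in J}F_i(x_i)$, and set $F_i=x_i$ for the remaining $i$. Each $F_i$ has a simple real root. Choose $\theta\in(0,1)$ so small that each $F_i$ takes all values in $[-\theta,\theta]$, and no root $\xi$ of $G_i$ has $0<|F_i(\xi)|\le\theta$. For $\kappa\ge1$ choose $\xi^{\pm}_{i,\kappa}$ with $F_i(\xi^{\pm}_{i,\kappa})=\pm\theta^\kappa$.

Consider the tuples $(\kappa_1,\ldots,\kappa_r)\in\{1,\ldots,K\}^r$ with
\[
\sum_{i\in I}\kappa_i=\sum_{i\in J}\kappa_i .
\]
For some $\delta>0$ and all large $K$ there are at least $\delta K^{r-1}$ of them. Indeed, fix $l\in J$, take $\kappa_i\in[K/(2|I|),K/|I|]$ for $i\in I$ and $\kappa_i\le K/(4r)$ for the other $i\ne l$, and solve for $\kappa_l$. Let $\PP_1$ comprise the corresponding points $(\xi^+_{1,\kappa_1},\ldots,\xi^+_{r,\kappa_r})$, and let $\PP_2$ comprise the points obtained with all choices of sign. Both designs are $2K$-level and avoid $\{G=0\}$. Also $X=Y$ on $\PP_1$ and $X^2=Y^2$ on $\PP_2$.

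Let $W$ be the set of monomials that are multiples of neither $2a$ nor $2b$. Each $\alpha\in W$ has $\alpha_i<2a_i$ for some $i\in I$ and $\alpha_l<2b_l$ for some $l\in J$, so $|W\cap B_{2K}|=O(K^{r-2})$. Since $W$ is closed under taking constituents, its vectors span a space of dimension $O(K^{r-2})$ on either design. Thus $\PP_1$ forces $\{2a,2b\}$ for large $K$.

A monomial that is a multiple of neither $e_j+2a$ nor $e_j+2b$ is free of $x_j$ or lies in $e_j+W$. The points of $\PP_2$ fall into pairs that differ only in coordinate $j$. So on $\PP_2$ these monomials span a space of dimension at most $|\PP_2|/2+O(K^{r-2})$, and $\PP_2$ forces $\{e_j+2a,e_j+2b\}$ for large $K$. Now apply Lemma~\ref{lift}.
\end{proof}

For a nested rule on all designs and non-empty $V\subseteq\R^r$, let $\N(V)$ be the union of the $\N(\D)$ with $\D\subseteq V$. This set is closed under taking constituents, increases with $V$, and meets every set forced by $V$. By nesting, any two of its members lie in a common $\N(\D)$ with $\D\subseteq V$. The following result, in which compatibility with multiplication is deduced from nesting alone, is the key step.

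\begin{proposition}\label{shift}
Let $\N$ be a nested rule on all designs. There is $o\in\{a,b\}$ such that, for every split $G$, of degree $g$ say, $g+o$ is the one and only member of $\{g+a,g+b\}$ in $\N(V_1(G))$.
\end{proposition}

\begin{proof}
For $q=1,2$, the polynomial $G(X^q-Y^q)$ is non-zero and involves only constituents of $g+qa$ and $g+qb$. Therefore
\begin{equation}\label{notboth}
\N(V_q(G))\text{ does not contain both $g+qa$ and $g+qb$.}
\end{equation}
By Lemma~\ref{count}, there is $o(G)\in\{a,b\}$ with $g+2o(G)\in\N(V_1(G))$. Then
\[
g+o(G)\in\N(V_1(G)),\qquad g+2o(G)\in\N(V_2(G)),
\]
the second because $V_1(G)\subseteq V_2(G)$. By~\eqref{notboth}, each of these two statements determines $o(G)$.

Let $G'=(x_j-t)G$ be split. By Lemma~\ref{count}, $g+e_j+2o\in\N(V_2(G))$ for some $o\in\{a,b\}$. Its constituent $g+2o$ lies in the same set, so $o=o(G)$. Since $V_2(G)\subseteq V_2(G')$, we also have $(g+e_j)+2o\in\N(V_2(G'))$, so $o=o(G')$. Every split polynomial is reached from a constant by such steps, so $o(G)$ does not depend on $G$.
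\end{proof}

\section{Characterisation of Nested Rules}\label{main}

We first extract an ordering from a nested rule. Fix $s$, regard $B_s$ also as a set of design points, and let $p=(s-1,\ldots,s-1)$. For $u\in B_s$ and non-empty $U\subseteq B_s$, define
\[
\pi_u=\prod_{j=1}^r\binom{x_j}{u_j}\Big/\binom{s-1}{u_j},\qquad
\D^s_U=\{\alpha\in B_s:\alpha\text{ is a multiple of no member of }U\}\cup\{p\}.
\]
The polynomial $\pi_u$ is split of degree $u$. For $u\in U$, its restriction to $\D^s_U$ is the indicator function of $p$. So no leaf of $\D^s_U$ contains two members of $U$. Every leaf contains one, because it lies in $B_s$ and outnumbers the non-multiples of $U$ there.

\begin{lemma}\label{order}
Let $\N$ be a nested rule on $s$-level designs. For distinct $\alpha,\beta\in B_s$, write $\alpha\prec_s\beta$ if $\alpha\in\N(\D^s_{\{\alpha,\beta\}})$. Then $\prec_s$ is a total order that extends divisibility, and every model retained by $\N$ is an initial segment of it.
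\end{lemma}

\begin{proof}
Exactly one of $\alpha\prec_s\beta$ and $\beta\prec_s\alpha$ holds. If $\alpha,\beta\in U$ then $\D^s_U\subseteq\D^s_{\{\alpha,\beta\}}$, so the member of $U$ in $\N(\D^s_U)$ precedes all other members of $U$. Taking $|U|=3$ gives transitivity. Hierarchy shows that $\prec_s$ extends divisibility. If $M$ is retained, $m\in M$ and $c\in B_s\setminus M$, then $\pi_c-\pi_m$ shows that $c$ is blocked by $M$ on $\D^s_{\{m,c\}}$. Hence $m\prec_sc$ by Lemma~\ref{block}.
\end{proof}

For $c\notin\dn m$, say that $\N$ \emph{prefers $m$ to $c$} if $c\notin\N(\PP)$ for every design $\PP$ on which $c$ is blocked by $\dn m$.

\begin{lemma}\label{translate}
Suppose that a nested rule on all designs prefers $m$ to $c$. Then, for every $s$, we have $\beta\prec_s\alpha$ whenever $\alpha,\beta\in B_s$ and $\alpha-\beta=c-m$.
\end{lemma}

\begin{proof}
If $m\le c$ then $\beta\le\alpha$, and Lemma~\ref{order} applies. Otherwise the positive and negative parts $a$ and $b$ of $c-m$ are both non-zero. Put $G=\pi_{\alpha\wedge\beta}$, $X=\pi_\alpha/G$ and $Y=\pi_\beta/G$. Then $X$ and $Y$ are split of degrees $a$ and $b$, so Proposition~\ref{shift} applies.

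Let $H$ be any split polynomial of degree $c\wedge m$. The polynomial $H(X-Y)$ shows that $c=(c\wedge m)+a$ is blocked by $\dn m$ on $V_1(H)$. So $c\notin\N(V_1(H))$, and $o=b$. It follows that $\alpha\notin\N(V_1(G))$. Since $\D^s_{\{\alpha,\beta\}}\subseteq V_1(G)$, we obtain $\beta\prec_s\alpha$.
\end{proof}

\noindent We can now prove the main result.

\begin{theorem}\label{thm:main}
Consider selection rules on all designs in $\R^r$, for any $r\ge1$.
\begin{enumerate}
\item[(i)] Some nested rule retains every member of a non-empty family $\mathcal F$ of hierarchical models if and only if the members of $\mathcal F$ are initial segments of a common monomial ordering. In particular, a hierarchical model is retained by some nested rule if and only if it is a corner cut.
\item[(ii)] A rule is nested and ranked if and only if it is the Gr\"obner basis rule $\N_\prec$ of some monomial ordering.
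\end{enumerate}
\end{theorem}

\begin{proof}
In both parts, sufficiency is Proposition~\ref{greedy}.

(i) Let $\N$ be nested and retain each member of $\mathcal F$. By Lemma~\ref{lem:trade} it is enough to exclude a trade~\eqref{trade}. Given one, $\N$ prefers $m_i$ to $c_i$ for each $i$, by Lemma~\ref{block}. Put
\[
u_i=m_1+\cdots+m_i+c_{i+1}+\cdots+c_k\qquad(0\le i\le k),
\]
and choose $s$ with every $u_i\in B_s$. Lemma~\ref{translate} gives $u_k\prec_s\cdots\prec_su_1\prec_su_0$. This is impossible, since $u_k=u_0$.

(ii) Let $\N$ be nested and ranked, and fix $s$. For $1\le n\le s^r$, let $E_n$ be the first in the ranking among the hierarchical models of size $n$ contained in $B_s$. An $s$-level design that identifies $E_n$ has a subset of $n$ points with $E_n$ as a leaf, and the rule selects $E_n$ for that subset. So the restriction of $\N$ to $s$-level designs retains $E_n$. By Lemma~\ref{order}, the $E_n$ are precisely the non-empty initial segments of $\prec_s$. Lemma~\ref{block}, applied to the predecessors of $\beta$, now gives the following for every $s$-level design $\D$:
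\begin{equation}\label{leading}
\text{if $\beta$ is the $\prec_s$-greatest monomial of some $f\in\langle B_s\rangle$ vanishing on $\D$, then $\beta\notin\N(\D)$.}
\end{equation}

Let $s'>s$, and let $\alpha,\beta\in B_s$ satisfy $\alpha\prec_{s'}\beta$. Apply~\eqref{leading} for $s'$ to the design $\D^s_{\{\alpha,\beta\}}$ and the polynomial $\pi_\beta-\pi_\alpha$ that vanishes on it. This gives $\alpha\prec_s\beta$. So the orders $\prec_s$ are restrictions of one total order $\prec$ on $\Mon$, which extends divisibility.

If $m\prec c$ then~\eqref{leading}, with $s$ large, shows that $\N$ prefers $m$ to $c$. By Lemma~\ref{translate}, $m+\gamma\prec c+\gamma$ for all $\gamma\in\Mon$. Thus $\prec$ is a monomial ordering. Finally,~\eqref{leading} with $s$ large gives $\N(\D)\subseteq\N_\prec(\D)$, and both sets have $|\D|$ elements.
\end{proof}

\begin{corollary}
Run the construction of~\cite[\S3]{GG} with a fixed order on the monomials of each degree. If it yields a \textit{HIS} model for every design, and these models are nested, then it always yields the Gr\"obner basis model of one fixed monomial ordering.
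\end{corollary}

\begin{proof}
The construction accepts a monomial if its proper constituents have been accepted and its vector is independent of those accepted. So the first monomial on which the output differs from another leaf belongs to the output. The rule is therefore ranked, and Theorem~\ref{thm:main}(ii) applies.
\end{proof}

\begin{example}[continues=ex]
The identity $(x_1x_2)(x_1x_2)=x_1^2\,x_2^2$ is a trade both for $M_1$ and for $M_2$. In contrast, $M_1\cup\{x_1^2\}$ is the corner cut with $w=(0.4,0.55)$, so a nested rule retains it. So is $M_1\cup\{x_2^2\}$, by symmetry. No nested rule retains both of these models, since initial segments of one ordering are comparable under inclusion.
\end{example}

\section{Completion of a Model under a Single Design}\label{single}

For two classes of model in common use, the nesting requirement can be removed from the corner cut criterion.

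\begin{theorem}\label{thm:single}
Let $M$ be a hierarchical model that involves at most two indeterminates, or whose terms have total degree at most two. Then every design that identifies $M$ has a leaf containing $M$ if and only if $M$ is a corner cut.
\end{theorem}

Two lemmas about the plane are needed. For integers $a,b\ge1$, let $P(x_1)$ and $Q(x_2)$ be the Chebyshev polynomials of degrees $a$ and $b$. They take each value in $(-1,1)$ at $a$ and $b$ distinct points of $(-1,1)$, respectively.

\begin{lemma}\label{pull}
If $V\subset(-1,1)^2$ forces $T$, then its inverse image under $(P,Q)$ forces
\[
\{(ak+a-1,\;bl+b-1):(k,l)\in T\}.
\]
\end{lemma}

\begin{proof}
For $|t|<1$, let $\Delta_t(f)$ be the coefficient of $x_1^{a-1}$ in the remainder of $f(x_1)$ on division by $P-t$. This is a non-zero measure on the roots of $P-t$. Now $x_1^n$ is a combination of the $x_1^iP^k$ with $i<a$ and $i+ak\le n$. So $\Delta_t(x_1^n)$ is a polynomial in $t$ involving only powers $t^k$ with $ak+a-1\le n$. Define $\Delta'_t$ likewise from $Q$. If a witness for $T$ has masses $\mu(t,t')$, then $\sum\mu(t,t')\,\Delta_t\otimes\Delta'_{t'}$ is the required witness.
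\end{proof}

The second lemma is elementary, and statements of its kind are familiar from the study of digital straight lines.

\begin{lemma}\label{plane}
A hierarchical model $M$ in two indeterminates that is not a corner cut has a trade of length two.
\end{lemma}

\begin{proof}
Call $M$ and its complement in $\Z_{\ge0}^2$ the two classes. Suppose that a point of one class lies between two points of the other. Moving through the lattice points of that line in steps $v$, we both leave and enter $M$. So $c_1=m_1+v$ and $m_2=c_2+v$ for some $m_i\in M$, $c_i\notin M$, which is a trade. Assume from now on that there is no such line.

By Lemma~\ref{lem:trade} the convex hulls of the classes meet. By Kirchberger's theorem~\cite{Kirch}, so do the hulls of two subsets having at most four points in total. If $c\notin M$ lies in a triangle with vertices in $M$, then the segment from $c$ to $c+ne_1\notin M$ meets a side for large $n$. If $m\in M$ lies in a triangle with vertices outside $M$, then the segment from $m$ to $0\in M$ meets a side. So in every case there are intersecting segments $[m_1,m_2]$ and $[c_1,c_2]$ with $m_i\in M$, $c_i\notin M$. By our assumption they are the diagonals of a convex quadrilateral. Choose it with as few lattice points as possible.

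Suppose that it contains a fifth lattice point $z$, say $z\in M$, the other case being symmetric. Then $z\notin[c_1,c_2]$, and we may suppose that $z$ is on the same side of this diagonal as $m_1$. So $[z,m_2]$ meets $[c_1,c_2]$, contradicting minimality. By Pick's theorem, any three vertices therefore span a triangle of area $1/2$. Hence the diagonals bisect each other, and $m_1+m_2=c_1+c_2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:single}]
Sufficiency follows from Theorem~\ref{thm:main}(i). Suppose that $M$ is not a corner cut. We find an \emph{obstruction}: a set $V$ that forces a set $T$ of monomials, each blocked by $M$ on $V$. This is enough. Indeed, Lemma~\ref{block}(i), applied to the support of a witness, gives a design that identifies $M$, and every leaf of this design meets $T$ and so cannot contain $M$.

An obstruction for the part of $M$ in a subset of the indeterminates is also one for $M$, on setting the other coordinates to zero. So in Steps 1 and 2 we take $r=2$.

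\smallskip\noindent{\bf Step 1}: Suppose that, for some $a,b\ge1$, $n\ge2$ and $g\in\Z_{\ge0}^2$, the monomials $z_k=g+(ka,(n-k)b)$ satisfy $z_0,z_n\in M$ and $z_1,\ldots,z_{n-1}\notin M$. Put $\phi=\pi/(n+1)$ and $\theta_l=(l+\frac12)\phi$. Let $V_0$ consist of the $2n+2$ distinct points
\[
(t,t')=\tfrac12\bigl(\cos\theta_l,\;\cos(\theta_l-\phi)\bigr),\qquad l\in\Z/(2n+2),
\]
and give the $l$th point mass $(-1)^l$. The maps $l\mapsto-1-l$ and $l\mapsto1-l$ reverse the masses, and fix $t$ and $t'$ respectively. So the measure annihilates all powers of $t$ and all powers of $t'$. It also annihilates trigonometric polynomials in $\theta$ of degree at most $n$, and hence all monomials of total degree at most $n$. Thus $V_0$ forces $\{(k,n-k):0<k<n\}$.

For $1\le\nu\le n$ we have $\sin\nu\phi\ne0$, so $\cos\nu\theta$ and $\cos\nu(\theta-\phi)$ span the trigonometric polynomials of frequency $\nu$. Hence $t^k(t')^{n-k}=A_k(t)+A'_k(t')$ on $V_0$, for some polynomials $A_k,A'_k$ of degree at most $n$.

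Let $G$ be split of degree $g$ with all roots outside $[-1,1]$, and let $V$ be the union of $\{G=0\}$ with the inverse image of $V_0$ under $(P,Q)$. By Lemmas~\ref{pull} and~\ref{lift}, $V$ forces a set of multiples of $z_1,\ldots,z_{n-1}$, and so it forces $\{z_1,\ldots,z_{n-1}\}$. The polynomial
\[
G\,\bigl(P^kQ^{n-k}-A_k(P)-A'_k(Q)\bigr)\in\langle\dn z_k\cup\dn z_0\cup\dn z_n\rangle
\]
shows that $z_k$ is blocked on $V$. This is an obstruction.

\smallskip\noindent{\bf Step 2}: Suppose that Step 1 does not apply. Lemma~\ref{plane} gives $v$ and $m_1,m_2\in M$ such that $m_1+v$ and $m_2-v$ are monomials outside $M$. By hierarchy, $v$ has a positive and a negative coordinate. After exchanging $m_1$ and $m_2$ if necessary, $v=(a,-b)$ with $a,b\ge1$.

Let $c=m_1+lv$ and $c'=m_2-l'v$, where $l,l'\ge1$ are as large as possible subject to $c,c'\in\Z_{\ge0}^2$. Neither lies in $M$, since Step 1 does not apply. The polynomial $x^{c\wedge m_1}(P^l-Q^l)$ shows that $c$ is blocked on the curve $P=Q$, and similarly so is $c'$.

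For every $n$, the diagonal of $(-1,1)^2$ forces $\{(n,0),(0,n)\}$, because the $n^2$ non-multiples cannot span the functions on $n^2+1$ points. By Lemma~\ref{pull}, the curve forces
\[
\{(an+a-1,\;b-1),\;(a-1,\;bn+b-1)\}.
\]
The second coordinate of $c$ is less than $b$, and the first coordinate of $c'$ is less than $a$. So for large $n$ these two monomials are multiples of $c$ and $c'$, and the curve forces $\{c,c'\}$. This completes the case of two indeterminates.

\smallskip\noindent{\bf Step 3}: Let $M$ have degree at most two. For each $x_i\in M$ put $\Gamma_i=\{j:x_ix_j\in M\}$.

Suppose first that the $\Gamma_i$ form a chain under inclusion. As for threshold graphs~\cite{CH}, there are then real numbers $t_i$ such that $t_i+t_j$ is negative if $x_ix_j\in M$ and positive otherwise. To see this, note that either some $\Gamma_i$ is empty or some index $i$ lies in all of the sets. Delete $i$, use induction, and make $t_i$ very large and positive in the first case, or very large and negative in the second. The weights $w_i=\frac12+\varepsilon t_i$ for $x_i\in M$, with $\varepsilon>0$ small, and $w_i=2$ otherwise, then make $M$ a corner cut, contrary to assumption.

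So there are $i\ne k$, $j\in\Gamma_i\setminus\Gamma_k$ and $l\in\Gamma_k\setminus\Gamma_i$; in particular $j\ne l$. If $j\ne i$ and $l\ne k$, then $x_kx_j$ and $x_ix_l$ are coprime, and both are blocked on the hyperplane $x_i=x_k$. This hyperplane contains a $K$-level design with $K^{r-1}$ points, while $B_K$ contains only $O(K^{r-2})$ non-multiples of the two monomials. So it forces them, and we have an obstruction.

Otherwise, by symmetry, $j=i$. Then $x_i^2,x_kx_l\in M$ and $x_ix_k,x_ix_l\notin M$. If $x_k^2\in M$, the identity $x_i^2x_k^2=(x_ix_k)^2$ is a trade, and similarly if $x_l^2\in M$. If neither is in $M$, then $k\ne l$ and $(x_kx_l)^2=x_k^2x_l^2$ is a trade. In each case the part of $M$ in some two indeterminates is not a corner cut, and Steps 1 and 2 give an obstruction.
\end{proof}

\begin{example}[continues=ex]
The failures for $M_1$ and $M_2$ are the simplest cases of Steps 2 and 1, respectively. For any $r\ge2$, the model of all main effects and two-factor interactions has no completion under some design that identifies it. The same holds for the model of all main effects and pure quadratic terms. The full second order model is a corner cut, and can always be completed.
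\end{example}

\section{Designs with a Bounded Number of Levels}\label{levels}

The proof of Lemma~\ref{count} uses designs with many levels. We now show that this is essential to Theorem~\ref{thm:main}.

\subsection{Two-level designs}

The admissible orderings of $B_2$ are the strict comparative probability orders of~\cite{KPS}, called Boolean term orders in~\cite{Maclagan}. For $r\ge5$ they need not extend to monomial orderings~\cite{KPS}.

\begin{theorem}\label{thm:two}
A hierarchical model $M\subseteq B_2$ is retained by some nested rule on two-level designs if and only if it is an initial segment of an admissible ordering of $B_2$. The nested ranked rules on two-level designs are exactly the rules $\N_\prec$ with $\prec$ admissible.
\end{theorem}

\begin{proof}
The derivation of~\eqref{leading} uses only $s$-level designs. In view of this, Proposition~\ref{greedy} and Lemma~\ref{order}, it suffices to show that $\prec_2$ is admissible for any nested rule $\N$.

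Let $\alpha\prec_2\beta$ with $\alpha_j=\beta_j=0$, and put $\D=\D^2_{\{\alpha,\beta\}}\cup\{p-e_j\}$. By nesting, $\alpha\in\N(\D)$. The design $\D$ is invariant under exchanging the two levels of $x_j$, so at most half of the members of $\N(\D)$ are free of $x_j$. Each remaining member is $x_j$ times one of these. Hence all such products occur, and $\alpha+e_j\in\N(\D)$. Since $\D\subseteq\D^2_{\{\alpha+e_j,\beta+e_j\}}$, we obtain $\alpha+e_j\prec_2\beta+e_j$.
\end{proof}

\subsection{Models beyond the Gr\"obner basis approach}

Edelman, Gvozdeva and Slinko~\cite{EGS} found an admissible ordering of $B_2$, with $r=26$, having an initial segment that no hyperplane cuts off. They start from a linear weighting with ties and break the ties non-linearly. We use the same idea, with a different construction that works for every $s$. For comparison, when $s$ is fixed, hyperplanes cut off only $2^{O(r^2)}$ subsets of $B_s$.

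\begin{theorem}\label{thm:many}
For each $s\ge2$ there is $\eta>0$ such that, for all large $r$, at least $2^{2^{r^\eta}}$ hierarchical models $M\subseteq B_s$ have both of the following properties:
\begin{enumerate}
\item[(i)] a nested rule on $s$-level designs retains $M$, so every $s$-level design that identifies $M$ has a \textit{HIS} model containing $M$;
\item[(ii)] some $s$-level design identifies $M$ but has no Gr\"obner basis model containing $M$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $t=2(s-1)$, choose $h$ with $2^{h+1}>3t$, and let $k=(t+1)h$. Choose $d\ge k+2$ with $2^{2^k}\binom dk\le r$. For large $r$ we can take $d\ge r^\eta+1$, where $\eta=1/(k+1)$. For a measure $\mu$ on $\{0,1\}^d$, let $\mu_S$ be its marginal on the coordinates in $S$. We use the standard fact that
\begin{equation}\label{atoms}
\text{if $\mu\ne0$ and $\mu_S=0$ whenever $|S|\le h$, then $\mu$ has at least $2^{h+1}$ atoms.}
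\end{equation}
This is clear for $h=0$. In general, split the support by a coordinate that is not constant on it, and apply induction to each part.

\smallskip\noindent{\bf Step 1}: Assign a separate indeterminate to each pair $(S,A)$ with $|S|=k$ and $A\subseteq\{0,1\}^S$. Let $\Lambda(\mu)\in\R^r$ have entry $\mu_S(A)$ at $(S,A)$, and zero at any unassigned indeterminate. The unit masses at the points $y\in\{0,1\}^d$ map to distinct square-free monomials $f_y$, all of the same total degree. Let $L$ be the image under $\Lambda$ of the measures of total mass zero, and let $Z$ be the set of integer vectors in $L$ whose entries have modulus at most $s-1$.

We claim that each $z=\Lambda(\mu)\in Z$ equals $\Lambda(\nu_z)$ for an integer valued measure $\nu_z$ with at most $t$ atoms. For $|S|\le k$, the measure $\mu_S$ is integer valued, and its positive and negative parts have mass at most $s-1$. So it has at most $t$ atoms. The number of atoms cannot decrease when $S$ grows. Starting from $S=\emptyset$, add at most $h$ coordinates at a time for as long as this number can be increased. There are at most $t$ such steps, since $t+1$ steps would give more than $t$ atoms with $|S|\le k$.

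For the final $S$ and any $|H|\le h$, projection is a mass preserving bijection from the atoms of $\mu_{S\cup H}$ to those of $\mu_S$. The singletons $H$ thus extend each atom of $\mu_S$ to a point of $\{0,1\}^d$. The resulting measure $\nu_z$ has marginal $\mu_{S\cup H}$ on $S\cup H$ for all $|H|\le h$. On any set of $k$ coordinates, the marginal of $\nu_z-\mu$ has at most $2t$ atoms, so it vanishes by~\eqref{atoms}. This proves the claim.

Since $3t<2^{h+1}$, it also follows from~\eqref{atoms} that $\nu_z$ is unique, and that $\nu_{z+z'}=\nu_z+\nu_{z'}$ whenever $z,z',z+z'\in Z$.

\smallskip\noindent{\bf Step 2}: Let $Y\subseteq\{0,1\}^d$ meet the subcube $\{0,1\}^{k+1}\times\{0\}^{d-k-1}$ in exactly its points of even weight. There are at least $2^{2^{d-1}}$ such sets. Choose real numbers $\rho(y)$, linearly independent over $\mathbb Q$, with every value on $Y$ smaller than every value off $Y$. Put $\Phi(z)=\nu_z(\rho)$ for $z\in Z$. Then $\Phi$ is odd, is additive where defined, and vanishes only at $0$.

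Take a linear map $\Psi$ with kernel $L$ whose first component is the total degree. For $\alpha,\beta\in B_s$, declare $\alpha\prec\beta$ if $\Psi(\beta-\alpha)$ is lexicographically positive, or if it is zero and $\Phi(\beta-\alpha)>0$. This is a total order that compares degrees first and depends only on differences, so it is admissible. Also $f_y\prec f_{y'}$ exactly when $\rho(y)<\rho(y')$.

Let $M$ be the initial segment ending at the last $f_y$ with $y\in Y$. Then $f_y\in M$ exactly when $y\in Y$, so different sets $Y$ give different models. Proposition~\ref{greedy} gives~(i).

\smallskip\noindent{\bf Step 3}: List the $f_y$ for the even points of the subcube as $m_1,\ldots,m_{2^k}$, and those for the odd points as $c_1,\ldots,c_{2^k}$. The even and odd points have the same marginals on any $k$ coordinates, so $\sum m_i=\sum c_i$.

Put $p_i=m_i\vee c_i$. No $f_y$ other than $m_i$ and $c_i$ divides $p_i$, since two coordinates suffice to distinguish $y$ from two other points. The $m_i$ have maximal degree in $M$, so $E=M\setminus\{m_1,\ldots,m_{2^k}\}$ is hierarchical. Regard $\D=E\cup\{p_1,\ldots,p_{2^k}\}\subseteq B_s$ as a design. On $\D$, both $x^{m_i}$ and $x^{c_i}$ equal the indicator function of $p_i$. The points of $E$ identify the model $E$, because the matrix $(\pi_u(\alpha))_{u,\alpha\in E}$ is triangular with non-zero diagonal. So $M$ is a leaf of $\D$.

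A Gr\"obner basis model of $\D$ containing $M$ would equal $M$. Its monomial ordering would put $m_i$ before $c_i$ for every $i$, contradicting $\sum m_i=\sum c_i$. This gives~(ii).
\end{proof}

\subsection{Comparison of the approaches}

Godolphin and Grant~\cite{GG} doubt that the constraint imposed by a monomial ordering has any practical meaning. Theorem~\ref{thm:main} supplies one. If the levels are unrestricted, it is exactly the constraint needed for fixed preferences to survive the addition of runs. If the number of levels is bounded, Theorems~\ref{thm:two} and~\ref{thm:many} support their view that a term by term construction is more flexible, and Proposition~\ref{greedy} shows how to use that flexibility safely.

We have not determined whether Theorem~\ref{thm:single} extends to models of degree three or more in three or more indeterminates. For those models the corner cut condition is proved necessary only under nesting.

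\end{document}
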